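# Exact Model-Free Observers for Continuous-Time Nonlinear Systems: A Local Classification and a Two-Filter Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-based adaptive dynamic programming (ADP) for continuous-time linear systems rests on a model-free observer: the input and output drive a stable linear filter with freely chosen poles, and the plant state is a static function of the filter state. We determine which smooth nonlinear plants admit such an observer near an equilibrium with controllable linearization. The filter may have any dimension and may be driven by any finite dictionary of smooth functions of the input and output. The static readout is arbitrary. Unless the filter uses one of finitely many exceptional poles, exact recovery forces the plant to map injectively into an observable linear system driven by the dictionary.

For single-output plants whose linearization is also observable, and filters driven by the input and output themselves, we prove that two exact filters without a common pole exist if and only if the plant is linear in suitable coordinates. For every other such plant of order $n$, any filter that avoids a set of at most $2n-1$ poles leaves the off-policy Bellman equation without a continuously differentiable solution. Finally, for $n\ge2$, no fixed smooth nonlinear filter of finite dimension recovers the state on a prescribed region for an open set of plants.

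## I. Introduction

When the state is measured, ADP can learn optimal controllers for unknown continuous-time systems by policy iteration (PI) or value iteration (VI). Both methods were developed for linear systems [1], [2] and then carried over to nonlinear ones [3], [4].

For linear systems with unmeasured state, [5] replaced the state by the state $\zeta$ of a filter bank of the kind introduced in [6]. Lin, Lin and Huang [7] showed that $\zeta$ obeys an ancillary system with a known input matrix, so that the output-based problem becomes a state-based one. This viewpoint has since been applied to output regulation [8] and developed with other filter states [9], [10]. The redundancy of $\zeta$ for multi-output plants was determined in [11]. All of these results concern linear plants.

It is natural to ask whether the same reduction works for nonlinear plants, since [3], [4] would then apply to output feedback. Several results suggest that it might. In discrete time, a delay line locally determines the state of an observable nonlinear plant [12]. For continuous-time plants without inputs, a linear filter with almost any sufficiently stable poles determines the state under a weak observability condition [13], [14]. Linear filters with static readouts also approximate every fading-memory operator [15].

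With inputs, however, the general construction in [16] uses a readout that depends on the past input. A fixed readout is known to suffice for plants that can be transformed or immersed into a linear system with output injection [17], [18]; see [19] for a related class of observers. These works ask when a transformation of a prescribed form exists. They leave open whether a larger filter with a less regular readout could succeed for other plants.

This paper settles that question near an equilibrium with controllable linearization.

1. We characterize the filters that recover the state exactly, assuming nothing about the readout (Theorem 1).
2. We show that the choice of poles is free only for plants that are linear up to injection of the measured signals. For any other plant, an exact filter must contain a pole from a finite set determined by the plant and the dictionary (Theorem 2).
3. For single-output plants with observable linearization and filters driven by $(u,y)$, two exact filters without a common pole force linearity. For a nonlinear plant there are at most $2n-1$ exceptional poles, and this bound is attained. If they are avoided, one value of $\zeta$ is compatible with a whole neighborhood of states, and the Bellman equation has no $C^1$ solution (Theorem 3 and Corollary 1).
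4. In the same setting, if the response has a quadratic term and the poles avoid a discrete set, no readout has a better order of accuracy than the linear one (Theorem 4).
5. For $n\ge 2$, every fixed smooth nonlinear filter fails on a prescribed region after an arbitrarily small perturbation of the drift (Theorem 5).

The sufficiency parts of Theorems 1–3 are classical in substance [6], [13], [17]. To our knowledge, the necessity parts and Theorems 4 and 5 are new. The comparison of paths with a common endpoint is in the spirit of [20], [21], and Appendix B uses a maximal-rank argument like that of [22]. None of our results excludes approximate reconstruction by larger or faster filters.

Section II reviews the linear construction and formulates the problem. Section III contains the main results, Section IV gives two examples, and Section V concludes. Appendices A and B prove Theorems 4 and 5.

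**Notation.** Smooth means $C^\infty$. The Jacobian of $T$ is $\partial T$, and $L_gT=\partial T\,g$. The spectrum of $F$ is $\sigma(F)$, and $\mathrm{col}(\cdot)$ stacks vectors. Neighborhoods are open. A germ is a map defined near the origin, two such maps being identified if they agree near the origin.

## II. Preliminaries

### A. The Model-Free Observer for Linear Systems

A *filter* driven by a signal $w\in\mathbb R^q$ is a system

$$\dot\zeta=F\zeta+Gw,\qquad \zeta\in\mathbb R^N,\qquad \zeta(0)=0,\tag{1}$$

with $F$ Hurwitz. Its *poles* are the eigenvalues of $F$. Since $\zeta(0)=0$, we may assume that $(F,G)$ is controllable.

Let $\Lambda$ be a monic Hurwitz polynomial of degree $\nu$ with companion pair $(\mathcal A,b)$. The *$\Lambda$-filter* has $F=I_q\otimes\mathcal A$ and $G=I_q\otimes b$. Its components are $s^jw_i/\Lambda(s)$ for $0\le j<\nu$. The observer of [5], [7] is the case $w=\mathrm{col}(u,y)$ and $\nu=n$. We need its basic property in the following form.

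**Lemma 1.** Let $(A_o,C_o)$ be observable, with $A_o$ of size at most $\nu$, and let $B_o,D_o$ be given. There is a constant matrix $M_o$ such that every solution of

$$\dot z=A_oz+B_ow,\qquad C_oz=D_ow,\qquad z(0)=0$$

satisfies $z=M_o\zeta$, where $\zeta$ is the state of the $\Lambda$-filter.

*Proof.* By observability, $\Lambda(A_o)=\sum_{j<\nu}J_jC_oA_o^j$ for some matrices $J_j$. Put $P_2(s)=\sum_jJ_js^j$. The matrix polynomial $\Lambda(s)I-P_2(s)C_o$ vanishes when $A_o$ is substituted for $s$ on the right. Hence

$$\Lambda(s)I=P_1(s)(sI-A_o)+P_2(s)C_o\tag{2}$$

with $\deg P_1,\deg P_2<\nu$. Taking Laplace transforms gives $z=\Lambda^{-1}(P_1B_o+P_2D_o)w$, which is a linear function of $\zeta$. ∎

For a linear plant this gives $x=M\zeta$. Substituting $y=CM\zeta$ into (1) yields the ancillary system of [7]. The construction is model-free because every $\Lambda$ works.

### B. Problem Formulation

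Consider the plant

$$\dot x=f(x,u),\qquad y=h(x),\tag{3}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The maps $f$ and $h$ are smooth and vanish at the origin. Let $(A,B,C)$ be the linearization there.

**Assumption 1.** $(A,B)$ is controllable.

**Assumption 2.** $(A,C)$ is observable.

The filter is driven by $w=\varphi(u,y)\in\mathbb R^q$. The *dictionary* $\varphi$ is a fixed smooth map with $\varphi(0,0)=0$, and we write $w(x,u)=\varphi(u,h(x))$. The *standard dictionary* is $w=\mathrm{col}(u,y)$.

Let $\mathcal U$ be a neighborhood of the origin in $\mathbb R^{n+m}$. A *motion in $\mathcal U$* is a solution of (1), (3) that starts from $x=0$, $\zeta=0$, has a piecewise continuous input, and keeps $(x,u)$ in $\mathcal U$. A *loop* is a motion that ends with $x=0$. To *rest* is to apply $u=0$ while $x=0$.

**Definition 1.** The filter is *exact* if there are a neighborhood $\mathcal U$ and a map $M$, not necessarily continuous, such that $x(t)=M(\zeta(t))$ along every motion in $\mathcal U$.

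Under Assumption 1, choose $n$ inputs on $[0,1]$ that steer the linearization from $0$ to a basis of $\mathbb R^n$, and apply the implicit function theorem to their linear combinations. For each $\mathcal U$, this gives a neighborhood $X$ of $0$ and, for each $x\in X$, two inputs on $[0,1]$:

- an *outgoing input*, which steers $0$ to $x$;
- a *return input*, which steers $x$ to $0$.

Both keep the plant in $\mathcal U$, depend smoothly on $x$, and vanish for $x=0$. Let $Z(x)$ be the filter state produced by the outgoing input. Then $Z$ is smooth and $Z(0)=0$.

Exactness is implied by each of the two properties used in output-based ADP.

**Lemma 2.** Under Assumption 1, the filter is exact if either of the following holds for some $\mathcal U$.

1. There is a continuous $M$ with $x(t)-M(\zeta(t))\to0$ along every motion in $\mathcal U$ of infinite duration.
2. Assumption 2 holds and an ancillary system exists, in the sense that $y=\theta(\zeta)$ along all motions in $\mathcal U$ for some locally Lipschitz $\theta$.

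*Proof.* 1) Take a motion ending at $(x,\zeta)$ with $x\in X$, and close it into a loop with the return input. Repeat this loop forever, with rests whose lengths tend to infinity. Since $F$ is Hurwitz, the filter state at the start of the repetitions tends to zero. At the instants corresponding to the end of the original motion, the plant state equals $x$ and the filter state tends to $\zeta$. Thus $x=M(\zeta)$.

2) Put $f_0=f(\cdot,0)$. By Assumption 2, the map $x\mapsto(h,L_{f_0}h,\dots,L_{f_0}^{n-1}h)$ is injective near $0$. Take two motions in a small neighborhood that end with the same $\zeta$, and continue both briefly with $u=0$. Both filter states solve $\dot\zeta=F\zeta+G\varphi(0,\theta(\zeta))$, so they coincide. The outputs then coincide, and so do the plant states. ∎

## III. Plants That Admit an Exact Filter

### A. What a Filter Records

We first show that changing the timing of loops moves the filter state in every direction that loops can reach.

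**Lemma 3.** Let $F\in\mathbb R^{k\times k}$ be invertible, and let $\mathcal V\subset\mathbb R^k$ lie in no proper $F$-invariant subspace. There are $v_1,\dots,v_k\in\mathcal V$, possibly repeated, such that the map

$$(t_1,\dots,t_k)\mapsto\sum_{i=1}^k e^{Ft_i}v_i$$

has a nonsingular Jacobian on a dense subset of $\mathbb R^k$.

*Proof.* The vectors $Fe^{Ft}v$, with $t\in\mathbb R$ and $v\in\mathcal V$, span $\mathbb R^k$. Select a basis from them. For the corresponding $v_i$, the Jacobian determinant is real analytic and not identically zero. ∎

**Lemma 4.** Under Assumption 1, fix a filter and a neighborhood $\mathcal U$. There are a matrix $H$ of full row rank (possibly with no rows), a matrix $\bar F$ with $HF=\bar FH$, and a smooth map $S$ on a neighborhood $X$ of $0$, with $S(0)=0$, such that:

1. Every motion in $\mathcal U$ that ends at $(x,\zeta)$ with $x\in X$ satisfies $H\zeta=S(x)$.
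2. Near the origin,
$$\partial S(x)f(x,u)=\bar FS(x)+HG\,w(x,u).\tag{4}$$
3. For each $\bar x\in X$ there is a $\bar\zeta$ such that $(x,\bar\zeta)$ is the end of a motion in $\mathcal U$ for every $x\in X$ with $S(x)=S(\bar x)$.

*Proof.* Let $\mathcal V$ be the set of final filter states of loops in $\mathcal U$, and let $V=\mathrm{span}\,\mathcal V$. A loop followed by a rest is a loop, so $V$ is $F$-invariant. Choose $H$ of full row rank with $\ker H=V$. Then $HF=\bar FH$ for some $\bar F$. Put $S=HZ$.

Suppose a motion ends at $(x,\zeta)$ with $x\in X$. Appending the return input gives a loop with final filter state $e^F\zeta+Y(x)$, where $Y(x)$ depends only on $x$. The same holds with $Z(x)$ in place of $\zeta$. Subtracting gives $e^F(\zeta-Z(x))\in V$, hence $\zeta-Z(x)\in V$. This proves 1).

To obtain 2), continue the outgoing input by a constant input $u$ and differentiate $H\zeta=S(x)$.

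For 3), apply Lemma 3 to $F|_V$ and $\mathcal V$. Run the loops belonging to the selected $v_i$ one after another, separated by rests, so that the $i$th loop ends $t_i$ time units before the final time. The result is a loop with final filter state $\sum_ie^{Ft_i}v_i$. The admissible timings contain a nonempty open set. By the inverse function theorem, there are $v_0$ and $\delta>0$ with

$$\{v_0+v:\ v\in V,\ \|v\|<\delta\}\subset\mathcal V.\tag{5}$$

This also holds trivially if $V=0$.

Shrink $X$ so that $\|e^{-F}Z(x)\|<\delta/2$ on $X$. If $S(x)=S(\bar x)$, then $v=e^{-F}(Z(\bar x)-Z(x))$ lies in $V$ and $\|v\|<\delta$. A loop ending at $v_0+v$, followed by the outgoing input for $x$, ends at $(x,\ e^Fv_0+Z(\bar x))$. The second component does not depend on $x$. ∎

**Theorem 1.** Under Assumption 1, a filter is exact if and only if (4) has a smooth injective solution germ $S$ with $S(0)=0$, for some $H$ of full row rank and some $\bar F$ with $HF=\bar FH$.

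*Proof.* Suppose the filter is exact on $\mathcal U$, and take $S$ from Lemma 4. If $S(x)=S(\bar x)$, then part 3) gives $x=M(\bar\zeta)=\bar x$.

Conversely, (4) shows that $e=H\zeta-S(x)$ satisfies $\dot e=\bar Fe$ and $e(0)=0$. Thus $x=S^{-1}(H\zeta)$ along all motions in a small neighborhood. ∎

**Remark 1.** Since $\sigma(\bar F)\subset\sigma(F)$, the error $e$ decays from any initial condition while the plant remains near the origin. Restrict $S$ to a small closed ball and extend its inverse continuously. This gives a readout as in part 1) of Lemma 2, so exactness is equivalent to the existence of an asymptotic observer of that form.

### B. The Maximal Linear Factor

Equation (4) involves a filter of unrestricted size. We now show that the components of all its solutions, for all filters together, lie in one space of small dimension.

A *linear factor* is a smooth vector-valued germ $T$ with $T(0)=0$ such that

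$$\partial T(x)f(x,u)=A_TT(x)+B_Tw(x,u)\tag{6}$$

for some constant matrices $A_T,B_T$. Let $\mathcal W$ be the set of all linear combinations of components of linear factors. Stacking two linear factors gives another, so $\mathcal W$ is a vector space. Define

$$\bar\ell=\begin{cases}n+p(n-1)&\text{for the standard dictionary},\\ nq&\text{for any other dictionary}.\end{cases}$$

**Lemma 5.** Under Assumption 1, $\dim\mathcal W\le\bar\ell$.

*Proof.* Put

$$f_0=f(\cdot,0),\quad w_0=w(\cdot,0),\quad g_{i,0}=\partial_{u_i}f(\cdot,0),\quad \omega_{i,0,0}=\partial_{u_i}w(\cdot,0).$$

Equation (6) gives $L_{f_0}T=A_TT+B_Tw_0$ and $L_{g_{i,0}}T=B_T\omega_{i,0,0}$. Define vector fields $g_{i,k}$ by

$$L_{g_{i,k+1}}=L_{g_{i,k}}L_{f_0}-L_{f_0}L_{g_{i,k}}.$$

Then

$$L_{g_{i,k+1}}T=A_TL_{g_{i,k}}T+B_TL_{g_{i,k}}w_0-L_{f_0}L_{g_{i,k}}T.$$

By induction,

$$L_{g_{i,k}}T=\sum_{j=0}^kA_T^jB_T\,\omega_{i,k,j},\tag{7}$$

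where

$$\omega_{i,k+1,j}=\omega_{i,k,j-1}-L_{f_0}\omega_{i,k,j}+\delta_{j0}L_{g_{i,k}}w_0\tag{8}$$

and $\omega_{i,k,j}=0$ for $j\notin\{0,\dots,k\}$. The functions $\omega_{i,k,j}$ do not depend on $T$.

We have $g_{i,k}(0)=A^kBe_i$. By Assumption 1, there is a set $\mathcal I$ of $n$ pairs $(i,k)$, with $k\le n-1$, whose vector fields form a frame near $0$. The linear map

$$\gamma\mapsto(L_{g_{i,k}}\gamma)_{(i,k)\in\mathcal I}$$

is therefore injective on germs that vanish at $0$. For $\gamma=cT$, equation (7) expresses this tuple as a fixed linear function of the rows $cA_T^jB_T\in\mathbb R^{1\times q}$, $0\le j\le n-1$. Hence $\dim\mathcal W\le nq$.

For the standard dictionary, $w_0=\mathrm{col}(0,h)$ and $\omega_{i,0,0}=\mathrm{col}(e_i,0)$. By (8), $\omega_{i,k,k}=\mathrm{col}(e_i,0)$, and the first $m$ entries of $\omega_{i,k,j}$ vanish for $j<k$. The tuple thus depends only on

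- the $n$ numbers $cA_T^kB_T\,\mathrm{col}(e_i,0)$ with $(i,k)\in\mathcal I$, and
- the last $p$ entries of $cA_T^jB_T$ for $0\le j\le n-2$.

These are $n+p(n-1)$ numbers. ∎

From now on, let $T$ list a basis of $\mathcal W$. The time derivative of each of its components is a linear combination of elements of $\mathcal W$ and entries of $w$. So $T$ is itself a linear factor, which we call *maximal*. With $z=T(x)$ we have

$$\dot z=A_0z+B_0w,\qquad C_0z=D_0w,\tag{9}$$

where the rows of $[C_0\ \ {-D_0}]$ form a basis of all linear relations among the germs $T$ and $w$.

Let $\mathcal N$ be the unobservable subspace of $(A_0,C_0)$. It is the whole space if there is no relation. The *exceptional set* is

$$\mathcal E=\sigma(A_0|_{\mathcal N}).$$

It has at most $\bar\ell$ elements and is defined without reference to any filter.

**Theorem 2.** Under Assumption 1, the following are equivalent.

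1. Some filter with no pole in $\mathcal E$ is exact.
2. There are a smooth injective germ $T_o$ with $T_o(0)=0$ and matrices $A_o,B_o,C_o,D_o$, with $(A_o,C_o)$ observable, such that near the origin
$$\partial T_o\,f=A_oT_o+B_o\varphi(u,y),\qquad C_oT_o=D_o\varphi(u,y).\tag{10}$$
3. Every $\Lambda$-filter with $\deg\Lambda\ge\bar\ell$ is exact.

*Proof.* Take any filter and the map $S$ of Lemma 4. By (4), $S$ is a linear factor, so $S=\Pi T$ for a constant matrix $\Pi$. Comparing (4) with (9) gives the relation

$$(\Pi A_0-\bar F\Pi)T+(\Pi B_0-HG)w=0.$$

By the definition of $C_0$, there is a matrix $J$ with

$$\Pi A_0-\bar F\Pi=JC_0.\tag{11}$$

On $\mathcal N$ this reads $\Pi A_0=\bar F\Pi$. A homogeneous Sylvester equation with disjoint spectra has only the zero solution. Therefore

$$\sigma(F)\cap\mathcal E=\emptyset\quad\Longrightarrow\quad\Pi\mathcal N=0.\tag{12}$$

Suppose 1) holds, and take $\mathcal U$ on which the filter is exact. Let $T_o$ be $T$ modulo $\mathcal N$. It satisfies (10) with an observable pair of size at most $\bar\ell$. By (12), $S$ is a function of $T_o$. Since $S$ is injective, so is $T_o$. This proves 2), and Lemma 1 then gives 3).

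Conversely, 2) and Lemma 1 imply that every $\Lambda$-filter of large enough degree is exact. Since $\mathcal E$ is finite, each of 2) and 3) implies 1). ∎

**Remark 2.** When (10) holds, every motion near the origin satisfies the ancillary system $\dot\zeta=F\zeta+G\varphi(u,h(M(\zeta)))$. Any state feedback $k(x)$, including an optimal one, is then realized as $k(M(\zeta))$. Theorem 2 says that these are the only plants for which the reduction in [7] works with freely chosen poles. In particular, the nonlinearities must already be contained in the dictionary.

### C. Single-Output Plants

In this subsection $p=1$ and the dictionary is standard. We call the plant *linear* if a local diffeomorphism fixing the origin transforms (3) into $\dot z=Az+Bu$, $y=Cz$.

**Lemma 6.** Under Assumptions 1 and 2, if the plant is not linear, then there is no nontrivial linear relation among $T$ and $w$.

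*Proof.* Suppose $cT(x)=d_uu+d_yh(x)$ is a nontrivial relation. Setting $x=0$ gives $d_u=0$. The components of $T$ are independent, so $d_y\ne0$. Hence $h=c_1T$ for some row $c_1$. Substituting this into (9) gives

$$\partial T\,f=A_1T+B_1u,\qquad h=c_1T$$

for some $A_1,B_1$. With $K=\partial T(0)$, differentiation at the origin yields

$$KA=A_1K,\qquad KB=B_1,\qquad c_1K=C.$$

Since $c_1A_1^jK=CA^j$, Assumption 2 makes $K$ injective.

The range of $K$ is $A_1$-invariant and contains the range of $B_1$. Thus $T(x)$ stays in it along motions. Motions reach every $x$ near $0$, so $T=K\Psi$ for a smooth germ $\Psi$ with $\partial\Psi(0)=I$. Then $\partial\Psi\,f=A\Psi+Bu$ and $h=C\Psi$, so the plant is linear. ∎

We call a filter *blind* if, for every $\mathcal U$, there are a single value $\bar\zeta$ and a neighborhood $X$ of $0$ such that $(x,\bar\zeta)$ is the end of a motion in $\mathcal U$ for every $x\in X$.

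**Theorem 3.** Let $p=1$ and $w=\mathrm{col}(u,y)$, and let Assumptions 1 and 2 hold.

1. The plant has two exact filters without a common pole if and only if it is linear.
2. If the plant is not linear, then $\mathcal E$ has at most $2n-1$ elements, and every filter with no pole in $\mathcal E$ is blind.

*Proof.* If the plant is linear, Lemma 1 shows that every $\Lambda$-filter of degree $n$ is exact.

Suppose the plant is not linear. Lemma 5 gives $\dim\mathcal W\le2n-1$. By Lemma 6, $\mathcal N$ is the whole space and (11) becomes $\Pi A_0=\bar F\Pi$.

If a filter has no pole in $\mathcal E$, then (12) gives $S=0$ near the origin. Part 3) of Lemma 4 shows that the filter is blind. This proves 2).

Now suppose two filters are exact and their characteristic polynomials $\chi_1,\chi_2$ are coprime. Let $S_i=\Pi_iT$ be the corresponding injective maps. By invariance of domain, $\mathrm{rank}\,\Pi_i\ge n$. Moreover,

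$$\Pi_i\chi_i(A_0)=\chi_i(\bar F_i)\Pi_i=0.$$

A vector in the row spaces of both $\Pi_1$ and $\Pi_2$ is annihilated by $\chi_1(A_0)$ and $\chi_2(A_0)$, so it is zero. Consequently

$$2n\le\mathrm{rank}\,\Pi_1+\mathrm{rank}\,\Pi_2\le\dim\mathcal W\le2n-1,$$

a contradiction. ∎

The PI and VI equations of [5], [7] are identities of the form

$$W(\zeta(t_2))-W(\zeta(t_1))=\int_{t_1}^{t_2}\big[\alpha(\zeta,u)-Q_yy^2\big]\,dt,\qquad Q_y>0,\tag{13}$$

which must hold whatever exploration input is applied. There, $W$ and $\alpha$ are quadratic. A nonlinear version would use richer basis functions, but the next result shows that no basis makes (13) hold.

**Corollary 1.** In the setting of part 2) of Theorem 3, let the filter have no pole in $\mathcal E$. For no $\mathcal U$ do there exist $W\in C^1$ and a continuous $\alpha$ satisfying (13) along all motions in $\mathcal U$.

*Proof.* Suppose they exist. Write $G=[G_u\ G_y]$, and take $\bar\zeta$ and $X$ from the definition of blindness. Continue a motion ending at $(x,\bar\zeta)$ with $u=0$ and differentiate (13). For all $x$ near $0$,

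$$Q_yh(x)^2+\partial W(\bar\zeta)\big(F\bar\zeta+G_yh(x)\big)=\alpha(\bar\zeta,0).$$

So $h$ takes at most two values near $0$, which contradicts $C\ne0$. ∎

**Remark 3.** For plants without inputs, almost every choice of sufficiently many, sufficiently stable poles determines the state [14]. Theorem 3 shows that a free input reverses this conclusion. Letting the readout also use the current output does not help when $n\ge2$, since distinct points of $X$ share the same output.

### D. Nonlinear Readouts and Nonlinear Filters

The set $X$ in the definition of blindness shrinks with $\mathcal U$. We next determine the size of the resulting error. We say that the plant has a *quadratic response* if, for some input $u_1$ on a finite interval, the output produced from $x=0$ by $\varepsilon u_1$ is $\varepsilon y_1+\varepsilon^2y_2+O(\varepsilon^3)$ with $y_2\not\equiv0$. For a given filter, define

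$$E(\varepsilon)=\inf_M\ \sup\|x(t)-M(\zeta(t))\|.$$

The infimum is over all maps $M$. The supremum is over all times and all motions with $\|x\|,\|u\|\le\varepsilon$.

**Theorem 4.** Let $p=1$ and $w=\mathrm{col}(u,y)$, let Assumptions 1 and 2 hold, and let the plant have a quadratic response. There is a discrete set $\mathcal E_2\subset\mathbb C$ such that every filter with no pole in $\mathcal E_2$ satisfies $E(\varepsilon)\ge c\,\varepsilon^2$ for all small $\varepsilon$, where $c>0$ depends on the plant and the filter. For every $\Lambda$-filter with $\deg\Lambda\ge n$, a linear readout has error $O(\varepsilon^2)$.

*Proof.* See Appendix A. ∎

One may also replace (1) by

$$\dot\zeta=\Phi(\zeta,u,y),\qquad\zeta\in\mathbb R^N,\qquad\zeta(0)=0,\tag{14}$$

with any smooth $\Phi$. Such a filter can be exact for a given plant, since it may contain a copy of the model. It cannot be exact for all nearby plants on a common region, even if the readout is chosen separately for each plant.

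**Theorem 5.** Let $n\ge2$ and let Assumption 1 hold. Fix a filter (14), a neighborhood $\mathcal U$, an integer $k\ge1$ and $\varepsilon>0$. There is a smooth vector field $\Delta$, compactly supported away from the origin and with $\|\Delta\|_{C^k}<\varepsilon$, such that the plant

$$\dot x=f(x,u)+\Delta(x),\qquad y=h(x)$$

has two motions in $\mathcal U$ with the same final $\zeta$ and different final $x$. If $n\ge p+2$, their final outputs can also be made equal.

*Proof.* See Appendix B. ∎

**Remark 4.** The perturbation in Theorem 5 preserves the linearization, and it preserves affine dependence on $u$. The theorem does not cover discontinuous filters such as the exact differentiators of [23].

## IV. Examples

### A. Example 1

Consider the pendulum

$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1+u,\qquad y=x_1$$

with the standard dictionary. In the proof of Lemma 5, $g_{1,0}=e_2$, $g_{1,1}=e_1$ and $L_{g_{1,0}}h=0$. By (7), every element of $\mathcal W$ is a linear function $\beta_1x_1+\beta_2x_2$.

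The derivative of such an element must be linear in $(x,u)$, which forces $\beta_2=0$. Its derivative $\beta_1x_2$ must then be a combination of $x_1$ and $u$, which forces $\beta_1=0$. Thus $\mathcal W=0$, and every linear filter of $(u,y)$ is blind, whatever its dimension and poles.

With the dictionary $\mathrm{col}(u,y,\sin y)$, condition (10) holds for $T_o(x)=x$, and every $\Lambda$-filter of degree at least two is exact. Treating $\sin x_1$ as a second output shows that Theorem 3 needs $p=1$.

### B. Example 2

Let $a$ and $c$ be monic polynomials of degrees $n$ and $n-1$ such that $ac$ has $2n-1$ distinct negative roots. Consider

$$a(d/dt)\,e=u,\qquad y=c(d/dt)(e+e^2),$$

with state $x=\mathrm{col}(e,\dots,e^{(n-1)})$. The linearization is a minimal realization of $c/a$. The plant has a quadratic response, so it is not linear. Nevertheless, the $a$-filter is exact, because its first block equals $x$. Hence one exact filter does not force linearity.

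Put $\mu=e+e^2$. The $2n-1$ functions $e,\dots,e^{(n-1)},\mu,\dots,\mu^{(n-2)}$ of $x$ are linearly independent. They form a linear factor with characteristic polynomial $ac$. By Lemma 5 this factor is maximal, so $\mathcal E$ consists of the roots of $ac$.

Each root $\lambda$ gives a nonzero $\gamma\in\mathcal W$ with $\dot\gamma=\lambda\gamma+gw$ for some row $g$. The $(s-\lambda)$-filter determines $\gamma(x)$, so it is not blind. The number $2n-1$ in Theorem 3 therefore cannot be reduced for any $n$.

## V. Conclusions

We have classified the nonlinear plants that admit an exact model-free linear observer near an equilibrium with controllable linearization. The poles can be chosen freely precisely when the plant maps injectively into an observable linear system driven by the dictionary. For a single output with observable linearization and the standard dictionary, two exact filters without a common pole already force the plant to be linear.

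An extension of off-policy output-based ADP to general nonlinear plants that uses a fixed smooth filter must therefore control a representation error that better basis functions cannot remove. The effect of this error on the learned controller remains to be determined.

## Appendix A: Proof of Theorem 4

On the motions considered, $\dot x=Ax+Bu+r_1$ and $Cx=y+r_2$, with $r_1,r_2=O(\varepsilon^2)$ uniformly in time. Applying (2) to $(A,C)$ gives

$$x=M_o\zeta+\Lambda^{-1}(P_1r_1+P_2r_2).$$

This proves the upper bound. We prove the lower bound in three steps.

*Step 1: the set $\mathcal E_2$.* For an input $u_1$ on $[0,t_1]$, form a family of loops by applying $\varepsilon u_1$ and then the return input. The family is smooth in $\varepsilon$ and has amplitude $O(|\varepsilon|)$. Its first-order term is a loop of the linearization. Every loop of the linearization, followed by a unit rest, arises in this way.

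For a loop, write $\hat w(s)=\int e^{-st}w(t)\,dt$. Put

$$a(s)=\det(sI-A),\qquad\rho(s)=[\,-C\,\mathrm{adj}(sI-A)B\quad a(s)\,].$$

Choose $u_1$ with $y_2\not\equiv0$, and let $w_2$ be the coefficient of $\varepsilon^2$ in the signal $w$ of its loop family. The entire function $\rho\hat w_2$ is the transform of a compactly supported distribution that equals $a(d/dt)y_2$ for $t<t_1$. This distribution is nonzero, because $y_2$ vanishes for $t<0$ but not identically. Let $\mathcal E_2$ be the zero set of $\rho\hat w_2$. It is discrete.

*Step 2: second-order terms generate all directions.* Fix a filter with no pole in $\mathcal E_2$. Write the final filter state of a loop family as $\varepsilon v'+\varepsilon^2v''+O(\varepsilon^3)$. The vectors $v'$ span the $F$-invariant space $V_1$ generated by the loops of the linearization. We claim that no proper $F$-invariant subspace contains $V_1$ and all the vectors $v''$.

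Otherwise, some left eigenvector $\eta$ of $F$, with eigenvalue $\lambda$, annihilates them. The row $g=\eta G$ is nonzero because $(F,G)$ is controllable. For a loop ending at time $t$ we have $\eta\zeta(t)=e^{\lambda t}g\hat w(\lambda)$. Hence $g\hat w_2(\lambda)=0$, and $g\hat w(\lambda)=0$ for all real or complex loops of the linearization.

Let $\lambda x_0=Ax_0+Bu_0$. Steer the linearization to $x_0$ during $[-1,0]$, follow $e^{\lambda t}(x_0,u_0)$ during $[0,t']$, and return along $e^{\lambda t'}$ times a fixed path. For this loop, $\hat w(\lambda)$ equals $t'\mathrm{col}(u_0,Cx_0)$ plus a vector independent of $t'$. So $g$ annihilates every such vector $\mathrm{col}(u_0,Cx_0)$.

By Assumptions 1 and 2, these vectors form an $m$-dimensional subspace of $\mathbb C^{m+1}$. The row $\rho(\lambda)$ also annihilates this subspace, so it is a multiple of $g$. Then $\rho(\lambda)\hat w_2(\lambda)=0$, contradicting $\lambda\notin\mathcal E_2$.

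*Step 3: rescaling.* In a basis whose first vectors span $V_1$, write

$$F=\begin{bmatrix}F_{11}&F_{12}\\0&F_{22}\end{bmatrix},\qquad D_\varepsilon=\begin{bmatrix}\varepsilon^{-1}I&0\\0&\varepsilon^{-2}I\end{bmatrix}.$$

As $\varepsilon\to0$, $D_\varepsilon FD_\varepsilon^{-1}$ tends to $F_0=\mathrm{blockdiag}(F_{11},F_{22})$. The final filter state of a loop family, multiplied by $D_\varepsilon$, tends to $\mathrm{col}(v',v''_2)$, where $v''_2$ is the second block of $v''$.

Replacing $u_1$ by $-u_1$ gives $\mathrm{col}(-v',v''_2)$. Together with Step 2, this shows that the limit vectors lie in no proper $F_0$-invariant subspace.

Apply Lemma 3 to $F_0$ and these vectors, and concatenate the corresponding loops as in Lemma 4. The map from timings to $D_\varepsilon\zeta$ converges in $C^1$ on compact sets to the map of Lemma 3. For small $\varepsilon$, the image of the admissible timings therefore contains a ball of some fixed radius $\delta$. Thus loops of amplitude $O(\varepsilon)$ reach every point of a ball of radius $\delta\varepsilon^2$. Let $v_0$ be its center.

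Choose $x$ with $\|x\|=c_1\varepsilon^2$, where the constant $c_1>0$ is small enough that $\|e^{-F}Z(x)\|<\delta\varepsilon^2$. A loop ending at $v_0-e^{-F}Z(x)$, followed by the outgoing input for $x$, ends at $(x,e^Fv_0)$. A loop ending at $v_0$, followed by a unit rest, ends at $(0,e^Fv_0)$. Any readout errs by at least $c_1\varepsilon^2/2$ on one of them. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## Appendix B: Proof of Theorem 5

We construct two motions with a common endpoint and then perturb the drift along only one of them.

*Step 1: a state coordinate as the clock.* Since $B\ne0$, we may choose linear coordinates $x=\mathrm{col}(\tau,\xi)$, with $\xi\in\mathbb R^{n-1}$, and one input channel, again denoted by $u$, such that $\partial_uf_\tau(0,0)>0$. The other channels are set to zero.

Fix a small $\bar u>0$ such that $(0,\bar u)\in\mathcal U$ and both $f_\tau$ and $\partial_uf_\tau$ are positive near $(0,\bar u)$. We use only inputs near $\bar u$ and perturbations $\Delta=\mathrm{col}(0,d(\tau,\xi))$. For a short time $\tau$ is strictly increasing, so we may regard $u$ as a function of $\tau$ and write

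$$\frac{d\xi}{d\tau}=\frac{f_\xi+d}{f_\tau},\qquad\frac{d\zeta}{d\tau}=\frac{\Phi}{f_\tau}.\tag{15}$$

Fix a small $\tau_0>0$, and apply $u=\bar u$ until $\tau=\tau_0$.

We may assume that $\partial_u(f_\xi/f_\tau)\ne0$ at the point reached. If it vanishes, first add a bump $d$ of height $\kappa$ and $\tau$-width $\omega$ around that point. The point moves by $O(\kappa\omega)$, while the derivative acquires the term $-d\,\partial_uf_\tau/f_\tau^2$ of exact order $\kappa$. Choosing $\omega$ small and then $\kappa$ small makes the derivative nonzero, with $\|d\|_{C^k}<\varepsilon/2$. We absorb this $d$ into $f$.

*Step 2: maximal rank.* Choose $\tau_1>\tau_0$ close to $\tau_0$. Let $\mathcal O$ be the set of pairs $(u,v)$ in which

- $u$ is smooth on $[\tau_0,\tau_1]$ with $\sup|u-\bar u|<\delta$, and
- $v$ is a smooth $\mathbb R^{n-1}$-valued function, compactly supported in $(\tau_0,\infty)$, with $\|v\|_{C^k}<\delta$.

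Take $d=v(\tau)\chi(\xi)$, where $\chi$ is a fixed cutoff equal to one near the motions considered. For small $\delta$, these motions remain in $\mathcal U$ and $\|d\|_{C^k}<\varepsilon/4$. Also, by Step 1, the right side of the $\xi$-equation in (15) is injective in $u$ on $|u-\bar u|<\delta$.

Let $\mathcal R(u,v)$ be the range of the derivative of $(u,v)\mapsto(\xi,\zeta)(\tau_1)$, and let $\Xi$ be the transition matrix of the variational equation. Concentrating variations of $v$ near single instants shows that $\mathcal R$ is spanned by the effects of variations of $u$ and by the vectors

$$\Xi(\tau_1,\tau)\,\mathrm{col}(\beta,0),\qquad\beta\in\mathbb R^{n-1},\quad\tau_0<\tau<\tau_1.\tag{16}$$

Letting $\tau\to\tau_1$ gives

$$\mathbb R^{n-1}\times\{0\}\subset\mathcal R(u,v)\quad\text{for all }(u,v)\in\mathcal O.\tag{17}$$

Choose $(u,v)\in\mathcal O$ at which $\dim\mathcal R$ takes its largest value $r$. This dimension is the same at nearby pairs. By (17), we may therefore also arrange that $\xi(\tau_1)$ lies in the open dense set on which $\partial_\xi h(\tau_1,\cdot)$ has locally constant rank.

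The space $\mathcal R(u,v)$ is spanned by finitely many variations of $u$ and by the vectors (16) at finitely many instants. Surround these instants by small disjoint intervals $I_1,\dots,I_j$, listed in increasing order. By continuity, the rank remains $r$ if $u$ is changed slightly and each instant is moved anywhere within its interval.

*Step 3: two motions with a common endpoint.* Take a small sphere in an $(N+n)$-dimensional space of smooth functions supported in $I_1$. The state $(\xi,\zeta)$ has dimension $N+n-1$. By the Borsuk–Ulam theorem, some $\mu_1$ on the sphere makes $u+\mu_1$ and $u-\mu_1$ produce the same state at the end of $I_1$.

Continue from this common state and repeat the argument on $I_2,\dots,I_j$. We obtain inputs $u^\pm=u\pm\sum_i\mu_i$, arbitrarily close to $u$, whose motions have the same endpoint.

The two inputs differ on each $I_i$. Since the right side of the $\xi$-equation is injective in $u$, there is a $\tau_i'\in I_i$ with $\xi^+(\tau_i')\ne\xi^-(\tau_i')$.

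*Step 4: separating the endpoints.* Add to $d$ the terms $\theta_i\beta_i(\tau)\chi_i(\xi)$ with $\theta_i\in\mathbb R^{n-1}$. Here $\chi_i$ is a cutoff equal to one near $\xi^+(\tau_i')$ and to zero near $\xi^-(\tau_i')$, and $\beta_i$ is a narrow bump of unit integral at $\tau_i'$. These terms leave the motion with input $u^-$ unchanged. On the motion with input $u^+$ they act as variations of $v$.

Add also to $u^+$ small multiples of the finitely many input variations from Step 2. Let $\theta$ collect all these coefficients, and let $(\xi(\theta),\zeta(\theta))$ be the endpoint of the modified motion. If the bumps are narrow enough, this map has rank $r$ at $\theta=0$.

By the maximality of $r$, its derivative has range equal to the whole of the corresponding space $\mathcal R$ for all small $\theta$. By (17), the map $\theta\mapsto\zeta(\theta)$ then has constant rank $r-(n-1)$. Its level set through $\theta=0$ is a manifold, and by (17) again, $\xi(\theta)$ restricted to this manifold is a submersion.

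Hence every $\xi$ sufficiently close to $\xi^-(\tau_1)$ is attained, for some small $\theta$, with final filter state $\zeta^-(\tau_1)$. Choose such a $\xi\ne\xi^-(\tau_1)$, close enough that the added terms have $C^k$ norm below $\varepsilon/4$. The total perturbation is supported in $\tau>0$ and has $C^k$ norm below $\varepsilon$.

If $n\ge p+2$, the level set of $h(\tau_1,\cdot)$ through $\xi^-(\tau_1)$ is locally a manifold of dimension at least $n-1-p\ge1$, and we choose $\xi$ on it. ∎
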